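# Federated Caching for Cellular VR: Communication Limits for Convex Fields of View on Fine Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations (BSs) that jointly learn a cache for virtual reality (VR) video can exchange one gradient bit per tile in every round. This paper determines how far that cost can be reduced when each field of view (FoV) is convex and the cache hit is the area served from the cache. Suppose that BS $b$ has weight $\rho_b$, holds $\tau_b$ independent, identically distributed requests, and sends $k_b$ bits in expectation. For FoVs with at most $m$ sides, the minimax loss in cache hit has exact order
$$\Big(\sum_b\rho_b^2\big[\tau_b^{-1}+\min\{m,k_b^{1/4}\}\,k_b^{-3/2}\big]\Big)^{1/2}.$$
The upper bound holds on every tiling. The lower bound holds for all interactive protocols when the tile diameter is at most a small constant times $k_b^{-1/2}$ for each $b$. Under the same condition, we determine the minimax regret for request sequences fixed in advance, up to a factor $\log T$ in the budgets. In particular, consider one fixed FoV polygon or cap in arbitrary orientation, $B\le T$ equally weighted BSs, and $T$ slots. Regret $O(\sqrt T)$ is attainable with $O((T/B)^{2/3}\log T)$ bits per BS in total, for any number of tiles. On fine tilings, $\Omega((T/B)^{2/3})$ bits are necessary.

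## I. Introduction

### A. Overview

A VR user sees only part of a $360^\circ$ frame. Frames are therefore divided into tiles, and a BS caches the tiles it expects to be viewed. Requests observed by neighboring BSs improve this choice, but they must be reported over links of limited capacity.

Tharakan et al. [1] proposed a decentralized and personalized federated learning (DP-FL) algorithm for this task. Each BS assigns its own weights to its neighbors, and gradients are quantized to one bit per coordinate. With $F$ tiles, $T$ iterations cost at least $FT$ bits per BS. The convergence rate stated in [1] is $O(1/\sqrt T)$.

Coordinatewise quantization makes no use of the fact that a caching gradient is an average of FoVs, each a convex region of the sphere. We show that this structure removes the dependence on $F$ and makes the total cost sublinear in $T$. We also show that the resulting exponents are optimal on fine tilings.

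### B. Related Work

The quantizer in [1] comes from signSGD [2]. Unbiased quantization of general vectors is studied in [3], [4], and information-theoretic lower bounds for distributed estimation in [5]. The costs in these works grow with the dimension. Communication in adversarial online learning is studied in [6], and regret in cache networks in [7].

The closest earlier work is that of Huang and Yi [8]. They use discrepancy to give nearly matching communication bounds for approximating all range counts of a distributed point set. Also closely related are the results of Makovoz [9] and Siegel and Xu [10], by which a mixture of half-planes can be described in $k$ bits with optimal $L^2$ error of order $k^{-3/4}$. Our exponent $3/4$ for a fixed FoV agrees with this half-plane exponent. However, a lower bound for estimation does not by itself apply to caching, where only a good decision is required. These works also do not treat regret or FoVs with a growing number of sides.

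Several of our tools are borrowed. The code combines Donoho's wedgelet approximation [11], multiscale sampling of convex hulls [12], and random rounding [3]. The gain from averaging unbiased reports appears in [8], [13]. The randomly shifted grid in our online algorithm is the lazy-leader device of Kalai and Vempala [14]. Our lower bounds use ridge functions, as in [9], [10], and spherical harmonics, as in Beck's work on discrepancy [15].

Two questions remain. (i) How many bits are needed to learn a personalized cache from a window of requests? (ii) How many are needed to keep the average regret at $O(1/\sqrt T)$ without statistical assumptions?

### C. Contributions and Organization

All results concern convex FoVs, an area-based cache hit, and budgets on the expected number of bits. The upper bounds hold on every tiling, and the lower bounds on sufficiently fine tilings.

- We determine the minimax loss up to constant factors, uniformly in the weights, window lengths, budgets, and number of FoV sides. One message per BS matches the best interactive protocol.
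- We determine the same loss for any single FoV polygon or cap with unrestricted orientation. A window of $\tau$ requests then needs $\Theta(\tau^{2/3})$ bits to retain the order of the unconstrained loss.
- We give an event-triggered algorithm for request sequences fixed in advance. Its regret is optimal up to a factor $\log T$ in the budgets.
- We show that a fixed reporting schedule cannot match it. With equal weights and equally many reports per BS, regret $O(\sqrt T)$ needs order $T/B$ scheduled reports per BS when $T/B$ is large.

Section II formulates the problem, Section III describes the compression, and Section IV states the guarantees. Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

Viewing directions form the unit sphere, with area normalized to one. Inner products and unlabeled norms are those of $L^2$. The sphere is partitioned into finitely many tiles of positive area and geodesic diameter at most $d$. For a capacity $C\in(0,1)$, the caching strategies are
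$$\Phi=\Big\{\phi:\ \phi\text{ is constant on each tile},\ 0\le\phi\le1,\ \textstyle\int\phi\le C\Big\}.$$
A request for the FoV $V$ earns the cache hit $\langle\phi,1_V\rangle$. As in [1], this is linear in $\phi$. We use the requested area in place of the logarithmic quality score of [1], and we assess an algorithm by its cache hit rather than its gradient norms. The delay constraint of [1] is not considered.

Requests belong to a class $\mathcal V$ of one of two kinds.

- $\mathcal V_m$, for $3\le m\le\infty$, consists of the intersections of at most $m$ closed hemispheres. Thus $\mathcal V_\infty$ contains all closed convex FoVs.
- $\mathcal V_K$ consists of all rotations, including roll, of a fixed set $K$. Here $K$ is a cap of radius in $(0,\pi/2]$, or a proper convex spherical polygon with nonempty interior. A rectilinear $100^\circ\times100^\circ$ FoV is an example.

For $k>0$, define
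$$D(k)=\min\{m,k^{1/4}\}\,k^{-3/2},\qquad D(\infty)=0. \tag{1}$$
For $\mathcal V_K$, we set $m=1$ in all formulas. Constants, including those in $\lesssim$ and $\asymp$, depend only on $C$ and, for $\mathcal V_K$, on $K$.

We consider one cache, whose owner gives the $B$ BSs known weights $\rho_b\ge0$ with $\sum_b\rho_b=1$. BS $b$ may broadcast $k_b\in[2,\infty]$ bits in expectation. The value $k_b=\infty$ means that its requests are available directly, as the owner's would be. Public and private randomness are allowed. The cache is a function of the broadcasts, the directly available requests, and the public randomness.

**Definition 1 (Window loss).** Independently of the others, BS $b$ holds $\tau_b\ge1$ i.i.d. requests from an unknown law $\mu_b$ on $\mathcal V$. Its popularity function is $p_b=\mathbb E_{\mu_b}1_V$. Put $p=\sum_b\rho_bp_b$. The BSs run an almost surely finite protocol in which the public history determines the next speaker and the stopping time. If $\hat\phi$ is its output, the minimax loss is
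$$\mathcal E=\inf_{\text{protocols}}\ \sup_{(\mu_b)}\ \mathbb E\Big[\max_{\phi\in\Phi}\langle\phi,p\rangle-\langle\hat\phi,p\rangle\Big].$$

**Definition 2 (Regret).** Requests $V_{b,t}\in\mathcal V$ are fixed in advance for $T\ge2$ slots. In slot $t$, the cache $\phi_t$ is chosen, each BS sees its request, and the BSs may then broadcast packets in turn. Packets come from a prefix-free set. Each is charged its length plus $\lceil\log_2T\rceil+1$ bits, so timing carries no free information. The budget $k_b$ covers all $T$ slots and must hold for every sequence. With $g_t=\sum_b\rho_b1_{V_{b,t}}$, the minimax regret is
$$\mathcal R=\inf_{\text{protocols}}\ \sup_{(V_{b,t})}\Big[\max_{\phi\in\Phi}\sum_t\langle\phi,g_t\rangle-\mathbb E\sum_t\langle\phi_t,g_t\rangle\Big].$$

**Definition 3 (Fine tiling).** Let $\bar k$ be the largest finite budget, or $1$ if there is none. The tiling is *fine* if $d\le c_0\bar k^{-1/2}$, where $c_0>0$ is a sufficiently small constant.

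For regular grids, $d\asymp F^{-1/2}$. Fineness then says that $F$ exceeds a constant multiple of $\bar k$.

## III. Geometric Gradient Compression

We expand every FoV in dictionaries that do not depend on the tiling. For real $j$, write $m_j=\min\{m,2^{j/2}\}$.

**Lemma 1.** *There are dictionaries $\mathcal D_{jr}$, indexed by integers $j,r\ge0$, each containing $O(4^j)$ functions of norm at most one, such that every $V\in\mathcal V$ has an expansion*
$$1_V=\sum_{j,r}\sum_{a\in\mathcal D_{jr}}w_a(V)\,a,\qquad w_a(V)\ge0,\qquad\sum_{a\in\mathcal D_{jr}}w_a(V)\le A_{jr}, \tag{2}$$
*where $A_{jr}^2=c\,m_j2^{-j-r}$ for a constant $c$.*

*Proof:* See Appendix A. ∎

The series converges absolutely in $L^2$. Given a parameter $n>0$, set
$$J=\log_4n,\qquad n_{jr}=n\,2^{-(r+|j-J|)/4},\qquad q_{jr}=A_{jr}/n_{jr}. \tag{3}$$
An element $a\in\mathcal D_{jr}$ has quantization step $q_a=q_{jr}$. We call it *coarse* if $j\le J$ and a *detail* otherwise. Let $\operatorname{rnd}(x)=\lfloor x+U\rfloor$, with a fresh uniform $U\in[0,1)$. For $x\ge0$, this has mean $x$ and variance at most $\min\{1,x\}$.

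**Lemma 2.** *The allocation (3) satisfies*
$$\sum_{j,r}n_{jr}(1+r+|j-J|)\lesssim n, \tag{4}$$
$$\sum_{j\le J}\sum_r|\mathcal D_{jr}|q_{jr}^2+\sum_{j>J}\sum_rq_{jr}A_{jr}\lesssim D(n). \tag{5}$$
*Consequently, for each $k\ge2$ there is a randomized prefix-free code with the following property. Every finite convex combination $g$ of FoV indicators is encoded in at most $k$ expected bits, and the decoded function satisfies $\mathbb E\hat g=g$ and $\mathbb E\|\hat g-g\|^2\lesssim D(k)$.*

*Proof:* See Appendix B. ∎

## IV. Theoretical Guarantees & Proposed Algorithm

**Theorem 1 (Window loss).** *On every tiling,*
$$\mathcal E\lesssim\Big(\sum_b\rho_b^2\big[\tau_b^{-1}+D(k_b)\big]\Big)^{1/2}. \tag{6}$$
*One message per BS suffices, without public randomness. On every fine tiling, the reverse inequality also holds up to a constant.*

*Proof:* See Appendix F. ∎

Thus the squared loss due to compression grows linearly with the number of sides until $m\asymp k^{1/4}$. Beyond that point, polygons are as hard as arbitrary convex FoVs.

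### A. Algorithm

In the online problem, BS $b$ uses (3) with $n_b=\min\{T,c'k_b/\log_2T\}$, where $c'$ is a small constant. Put $n_b=\infty$ if $k_b=\infty$, and let
$$S^2=\sum_b\rho_b^2D(n_b),\qquad \eta=(T+T^2S^2)^{-1/2}.$$

**Algorithm 1 (Event-triggered FoV caching).** Each BS with a finite budget runs steps 1–3 with independent randomness.

1. For each coarse $a$, draw one public uniform $U_a\in[0,1)$ and maintain
$$N_a(t)=\Big\lfloor U_a+\sum_{s\le t}\frac{w_a(V_{b,s})}{Tq_a}\Big\rfloor.$$
2. For each detail $a$, maintain $N_a(t)=\sum_{s\le t}\operatorname{rnd}\big(w_a(V_{b,s})/(Tq_a)\big)$.
3. For every unit increase of $N_a$, broadcast a packet naming $a$.
4. The cache owner forms
$$\hat G_b(t)=\sum_{a\text{ coarse}}Tq_a\big(N_a(t)-U_a+\tfrac12\big)a+\sum_{a\text{ detail}}Tq_aN_a(t)\,a.$$
If $k_b=\infty$, it uses $\hat G_b(t)=\sum_{s\le t}1_{V_{b,s}}$.
5. The cache $\phi_t$ is the $L^2$ projection of $\eta\sum_b\rho_b\hat G_b(t-1)$ onto $\Phi$.

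**Theorem 2 (Regret).** *On every tiling, Algorithm 1 respects the budgets and gives*
$$\mathcal R\lesssim\sqrt T+T\Big(\sum_b\rho_b^2D(k_b/\log_2T)\Big)^{1/2}.$$
*On every fine tiling,*
$$\mathcal R\gtrsim\sqrt T+T\Big(\sum_b\rho_b^2D(k_b)\Big)^{1/2}.$$

*Proof:* See Appendix G. ∎

### B. Communication Cost

The solution of $D(k)=1/x$ is
$$k^\star(x)=\min\{(mx)^{2/3},\,x^{4/5}\}.$$
For $k\le k^\star(x)$, we have $xD(k)\ge(k^\star(x)/k)^{5/4}$. The two theorems therefore give the following.

**Corollary 1.** *Let all weights be $1/B$ and all budgets be equal.*

1. *With windows of length $\tau$, loss $O((B\tau)^{-1/2})$ is attainable with $O(k^\star(\tau))$ bits per BS. If $d\le c_0k^\star(\tau)^{-1/2}$, it requires $\Omega(k^\star(\tau))$ bits.*
2. *For $T\ge B$, regret $O(\sqrt T)$ is attainable with $O(k^\star(T/B)\log T)$ bits per BS. If $d\le c_0k^\star(T/B)^{-1/2}$, it requires $\Omega(k^\star(T/B))$ bits.*

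In the fixed-FoV case, $k^\star(x)=x^{2/3}$ for $x\ge1$. One might try to obtain a similar saving by running DP-FL with fewer rounds. The next statement rules this out for any fixed schedule. It uses the standard block argument of [16].

**Proposition 1.** *Let $d\le c_0$. Suppose that information from BS $b$ is released only in $M_b$ slots fixed in advance, with no limit on message length. Then the worst-case regret is at least a constant times $T\big(\sum_b\rho_b^2/(M_b+1)\big)^{1/2}$.*

*Proof:* See Appendix G. ∎

### C. Hard Request Distributions

The lower bounds use popularity functions that are constant apart from a small random perturbation. The best cache follows the sign of that perturbation, while a short transcript reveals little of it.

Let $P$ denote averaging over tiles. Put $\gamma=\min\{C,1-C\}$ and $\epsilon=\gamma/20$.

**Definition 4 (Hard family).** Let $\nu\ge1$. A family of laws $\mu^X$ on $\mathcal V$, indexed by sign vectors $X$, is *$(s,\nu)$-hard* if its popularity functions are $p_0+\sum_jX_j\psi_j$ with $p_0$ constant, and there are functions $u_j$ such that

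- (a) $\int(\sum_ju_j^2)^{1/2}\ge s$;
- (b) $\sum_j\|P\psi_j-u_j\|^2\le\epsilon^2s^2$;
- (c) $\|\sum_jc_ju_j\|^2\le(\epsilon^2s^2/\nu)\sum_jc_j^2$ for all real $c_j$.

Let $\Pi$ consist of the transcript, the public randomness, and all directly available requests. Mutual information $\mathsf I$ is measured in nats.

**Lemma 3.** *In either communication model, let BS $b$ draw i.i.d. requests from member $X_b$ of an $(s_b,\nu_b)$-hard family, with the $X_b$ independent and uniform. Then $\mathsf I(X_b;\Pi)\le2k_b$. If $\mathsf I(X_b;\Pi)\le\nu_b$ for all $b$, every cache computed from $\Pi$ has expected loss at least $\frac\gamma{10}(\sum_b\rho_b^2s_b^2)^{1/2}$.*

**Lemma 4.** *If $k\ge1$ and $d\le c_0k^{-1/2}$, then $\mathcal V_K$ has an $(s,2k)$-hard family with $s^2\gtrsim k^{-3/2}$. Its members are given by densities $1+H^X$ relative to the uniform rotation, with $H^X$ linear in $X$ and $|H^X|\le1$.*

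**Lemma 5.** *If $k\ge1$ and $d\le c_0k^{-1/2}$, then $\mathcal V_m$ has an $(s,2k)$-hard family with $s^2\gtrsim D(k)$.*

*Proofs:* See Appendices C, D, and E. ∎

## V. Conclusion

On fine tilings, the communication cost of federated VR caching is set by the shape of the FoV and does not grow with the number of tiles. We determined this cost up to constants for stationary windows, and up to a factor $\log T$ for request sequences fixed in advance. The results are asymptotic, and the constants have not been optimized. We leave open the logarithmic gap, the optimal cost on coarse tilings, and the effect of forbidding head roll.

## Appendix A: Proof of Lemma 1

**Reduction to concave graphs.** Project the sphere centrally onto a cube and identify each face with $[0,1]^2$. Areas and distances within a face change by bounded factors, and hemispheres become half-planes. It suffices to expand the indicator of a nonempty compact convex set $W\subset[0,1]^2$, with at most $m+4$ vertices if $m<\infty$.

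Split the circle of unit normals into four closed quarter arcs centered on the coordinate directions. Let $E_i$ be the intersection of the supporting half-planes of $W$ with outer normal in arc $i$. Let $E_i'$ be the supporting half-plane at the $i$th division point.

For $z\notin W$, the normals whose supporting half-planes exclude $z$ form a nonempty open arc of length at most $\pi$. The number of quarter arcs it meets exceeds the number of division points it contains by one. Hence
$$1_W=1+\sum_{i=1}^41_{E_i}-\sum_{i=1}^41_{E_i'}.$$
After a rotation of the square, each of these nine terms is $\pm1\{y\le f(x)\}$, where $f$ is concave and 1-Lipschitz and $|f|\le2$. If $m<\infty$, then $f$ is piecewise linear with $O(m)$ breakpoints. We include both signs in the dictionaries, so it remains to expand one such term.

**Adaptive partition.** For a dyadic interval $I$, let $\theta(I)$ be the total decrease of $f'$ in its interior. These quantities sum to at most $2$ over disjoint intervals.

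At level $j$, put $\delta=2^{-j}$. Starting from $[0,1]$, recursively bisect every interval with $|I|\theta(I)>2\delta$. Call the resulting partition $\mathcal T_j$. Its intervals have length at least $\delta$. Let $f_j$ linearly interpolate the values $\delta\lfloor f/\delta\rfloor$ at their endpoints. Then $|f-f_j|\le3\delta$, and so, in $L^2$,
$$1\{y\le f\}=1\{y\le f_0\}+\sum_{j\ge1}\sum_{I\in\mathcal T_{j-1}}1_I(x)\big(1\{y\le f_j\}-1\{y\le f_{j-1}\}\big). \tag{7}$$
The first term has $O(1)$ possible values, which we place in $\mathcal D_{00}$.

**Counting.** Fix $j\ge1$ and $|I|=\ell=2^{-i}$. The corresponding term of (7) has squared norm $O(\ell\delta)$. Since $|I|\theta(I)\le4\delta$, the interval is split at most once in $\mathcal T_j$.

There are $1/\ell$ choices of $I$. There are $O(1/\delta)$ choices for the left value of $f_{j-1}$, then $O(\ell/\delta)$ for its right value, and then $O(1)$ for $f_j$ on $I$. Thus $O(4^j)$ terms are possible for each $i$.

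For a given $f$, at most $1/\ell$ intervals of $\mathcal T_{j-1}$ have length $\ell$. If $\ell<1$, the parent of each has $\theta>2\delta/\ell$ and, for finite $m$, contains a breakpoint. Their number is therefore
$$O(\min\{1/\ell,\ \ell/\delta,\ m\})=O(\min\{2^i,m_j\}).$$
The square of the sum of the norms of these terms is at most a constant times
$$2^{-j}\min\{2^i,m_j^22^{-i}\}\lesssim m_j2^{-j-r},\qquad r=\big|i-\lfloor\log_2m_j\rfloor\big|.$$
Normalize the nonzero terms and place them in $\mathcal D_{jr}$. At most two values of $i$ give the same $r$. This proves (2) for $\mathcal V_m$, and hence for a fixed polygon.

**Caps.** Take maximal $2^{-j}$-separated sets of centers. Approximate a cap by the cap with the nearest center at each level, and telescope. At level $j$ there are $O(4^j)$ possible differences, each of squared norm $O(2^{-j})$. Normalize them and place them in $\mathcal D_{j0}$. ∎

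## Appendix B: Proof of Lemma 2

Inequality (4) follows by summing geometric series. Note that $D(n)=m_J8^{-J}$. For $j\le J$, the bound $m_j\le m_J$ gives
$$|\mathcal D_{jr}|q_{jr}^2\lesssim D(n)\,2^{-(J-j)/2-r/2}.$$
For $j>J$, the bound $m_j\le m_J2^{(j-J)/2}$ gives
$$q_{jr}A_{jr}\lesssim D(n)\,2^{-(j-J)/4-3r/4}.$$
Summing proves (5).

By convexity, $g$ has an expansion with coefficients $w_a$ satisfying (2). Independently set $N_a=\operatorname{rnd}(w_a/q_a)$, and let $\hat g=\sum_aq_aN_aa$. Since $\mathbb E\sum_{a\in\mathcal D_{jr}}N_a\le n_{jr}$, almost surely only finitely many $N_a$ are nonzero. The estimate is unbiased, and (5) gives
$$\mathbb E\|\hat g-g\|^2\le\sum_a\min\{q_a^2,q_aw_a\}\lesssim D(n).$$

Encode $(N_a)$ with the Shannon code for a product of geometric laws on $\{0,1,\dots\}$, with mean $n_{jr}/|\mathcal D_{jr}|$ on each nonempty $\mathcal D_{jr}$. The expected length is at most
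$$1+\sum_{j,r}\Big[|\mathcal D_{jr}|\log_2\Big(1+\frac{n_{jr}}{|\mathcal D_{jr}|}\Big)+n_{jr}\log_2\Big(1+\frac{|\mathcal D_{jr}|}{n_{jr}}\Big)\Big].$$
Each summand is $O(n_{jr}(1+r+|j-J|))$, so the total is $1+O(n)$ by (4). Take $n$ to be a small constant times $k$. ∎

## Appendix C: Proof of Lemma 3

**Information.** Condition on the public randomness and on everything held by the BSs other than $b$. These variables are independent of $X_b$. If $k_b<\infty$, then $\Pi$ is now determined by what $b$ sends.

In the window model, the possible strings sent by $b$ form a prefix-free set. In the online model, list the packets of $b$, each with a flag bit and a time stamp, and append a stop bit. Either description is prefix-free and has expected length at most $k_b+1$. Hence $\mathsf I(X_b;\Pi)\le(k_b+1)\ln2\le2k_b$.

Given the public randomness and the directly available requests, a specified transcript occurs exactly when each BS's data and private randomness satisfy a separate condition. Thus the $X_b$ remain independent given $\Pi$. Since the coordinates of $X_b$ are independent a priori, Pinsker's inequality gives
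$$\sum_j\mathbb E\big(\mathbb E[X_{bj}\mid\Pi]\big)^2\le2\sum_j\mathsf I(X_{bj};\Pi)\le2\,\mathsf I(X_b;\Pi)\le2\nu_b. \tag{8}$$

**The protocol's cache.** Put
$$s^2=\sum_b\rho_b^2s_b^2,\qquad Y_b=\sum_jX_{bj}u_{bj},\qquad Y=\sum_b\rho_bY_b.$$
Write $Pp=\bar p+Z$, where $\bar p=\sum_b\rho_bp_{0,b}\ge0$ is constant. By (b), $\mathbb E\|Z-Y\|^2\le\epsilon^2s^2$.

The variances of the $Y_b$ add both before and after conditioning on $\Pi$. Subtracting the two identities, and using (c) and (8), gives
$$\mathbb E\|\mathbb E[Y\mid\Pi]\|^2=\sum_b\rho_b^2\,\mathbb E\|\mathbb E[Y_b\mid\Pi]\|^2\le2\epsilon^2s^2.$$
Since $\hat\phi$ is constant on tiles and $\|\hat\phi\|\le1$,
$$\mathbb E\langle\hat\phi,p\rangle\le C\bar p+3\epsilon s. \tag{9}$$

**The best cache.** Let $v=\operatorname{sign}Z$ and $\phi=C+\frac\gamma2(v-\int v)$. This belongs to $\Phi$ and has integral $C$. As $\mathbb EZ=0$,
$$\mathbb E\langle\phi,p\rangle\ge C\bar p+\tfrac\gamma2\big(\mathbb E\|Z\|_1-\mathbb E|\textstyle\int Z|\big).$$
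Khintchine's inequality states that $\mathbb E|\sum_jc_jX_j|\ge(\sum_jc_j^2/2)^{1/2}$ [17]. Together with Minkowski's inequality and (a), it yields
$$\mathbb E\|Y\|_1\ge\frac1{\sqrt2}\int\Big(\sum_b\rho_b^2\sum_ju_{bj}^2\Big)^{1/2}\ge\frac s{\sqrt2}.$$
By duality, (c) gives $\sum_j\langle u_{bj},1\rangle^2\le\epsilon^2s_b^2$, so $\mathbb E|\int Y|\le\epsilon s$. Replacing $Y$ by $Z$ changes each of these two bounds by at most $\epsilon s$. Therefore
$$\mathbb E\langle\phi,p\rangle\ge C\bar p+\tfrac\gamma2(2^{-1/2}-3\epsilon)s.$$
Subtract (9). Since $\epsilon=\gamma/20\le1/40$, the difference is at least $\gamma s/10$. ∎

## Appendix D: Proof of Lemma 4

**A convolution kernel.** If $K$ is a cap, let $o$ be its center. If $K$ is a polygon, let $o$ be the inner pole of one side. Let $\kappa(\theta)$ be the fraction of the circle at distance $\theta$ from $o$ that lies in $K$.

The function $\kappa$ has a jump at some $\theta_0\in(0,\pi)$, namely the radius of the cap or $\pi/2$ for a polygon. It also has bounded variation. For a polygon, this holds because the set of longitudes allowed by each defining hemisphere is monotone in $\theta$, so each hemisphere contributes at most one to the variation. Thus $\kappa$ is almost everywhere a signed mixture, of bounded total mass, of the functions $1\{\theta\le\theta_1\}$.

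Define
$$\mathcal KH(x)=\int\kappa(\operatorname{dist}(x,y))H(y)\,dy.$$
Suppose that $\int H=0$ and $|H|\le1$, and give the rotation $R$ the density $1+H(Ro)$. Conditioning on $Ro$ shows that $RK$ has popularity function $|K|+\mathcal KH$.

**The family.** For small $h$, take a maximal $2h$-separated set $\{z_j\}$. Its size is of order $h^{-2}$. Fix a smooth even $\beta:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one near zero. Let
$$\beta_j(y)=\beta(\operatorname{dist}(y,z_j)/h),\qquad\zeta_j=\alpha h^2\Delta\beta_j.$$
Here $\Delta$ is the spherical Laplacian, and the constant $\alpha>0$ ensures $|\zeta_j|\le1$. The $\zeta_j$ have disjoint supports and zero mean, and are $O(1/h)$-Lipschitz. Set
$$H^X(R)=\sum_jX_j\zeta_j(Ro),\qquad\psi_j=u_j=\mathcal K\zeta_j.$$

We need one pointwise estimate. If each $\xi_j$ has zero mean, is bounded by one, and is supported within distance $2h$ of $z_j$, then
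$$\sup_x\Big(\sum_j(\mathcal K\xi_j(x))^2\Big)^{1/2}\lesssim h^{3/2}. \tag{10}$$
Indeed, for the kernel $1\{\theta\le\theta_1\}$, only the $O(1/h)$ balls meeting the boundary circle contribute, and each contributes a value $O(h^2)$. Minkowski's inequality extends the bound to $\kappa$.

**Condition (a).** Let $x$ be at distance $\theta_0+rh$ from $z_j$. Use normal coordinates at $z_j$, scaled by $1/h$, with the first axis pointing toward $x$. By dominated convergence, as $h\to0$, the value $h^{-2}u_j(x)$ tends to a nonzero constant times
$$\int_{y_1>r}\Delta_{\mathbb R^2}\beta(|y|)\,dy=-\frac{\partial}{\partial r}\int_{\mathbb R}\beta\Big(\sqrt{r^2+y_2^2}\Big)\,dy_2.$$
The constant is proportional to the jump of $\kappa$. The displayed function is continuous and is not identically zero on $(-1,1)$. Integrating over this range of $r$, Fatou's lemma gives $\|u_j\|^2\gtrsim h^5$ for all small $h$.

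Hence $\int\sum_ju_j^2\gtrsim h^3$. Dividing by the bound (10) proves (a) with $s=c_1h^{3/2}$, for a constant $c_1>0$.

**Condition (b).** Assume $d\le h$. For $x,x'$ in one tile, choose a rotation $R$ with $Rx=x'$ that moves every point by at most $d$. Then
$$u_j(x')-u_j(x)=\mathcal K(\zeta_j\circ R-\zeta_j)(x).$$
The function in parentheses has zero mean, is $O(d/h)$, and is supported within $2h$ of $z_j$. Applying (10) and averaging over $x'$ gives
$$\sum_j\|Pu_j-u_j\|^2\lesssim(d/h)^2s^2. \tag{11}$$

**Condition (c).** By the Funk–Hecke formula, the kernel $1\{\theta\le\theta_1\}$ multiplies harmonics of degree $l\ge1$ by
$$\frac{\mathsf P_{l-1}(\cos\theta_1)-\mathsf P_{l+1}(\cos\theta_1)}{2(2l+1)},$$
where $\mathsf P_l$ is the Legendre polynomial. Stieltjes' inequality states that $\sup_{[-1,1]}|\mathsf P_{l-1}-\mathsf P_{l+1}|=O(l^{-1/2})$ [18, §7.33]. The multipliers of $\mathcal K$ are therefore $O(l^{-3/2})$.

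Let $G=\sum_jc_j\beta_j$ and $H=\alpha h^2\Delta G$, with degree-$l$ components $G_l$ and $H_l=-\alpha h^2l(l+1)G_l$. Then
$$\|\mathcal KH\|^2\lesssim\sum_{1\le l<1/h}h^4l\,\|G_l\|^2+\sum_{l\ge1/h}h^3\|H_l\|^2\le h^3(\|G\|^2+\|H\|^2)\lesssim h^2s^2\sum_jc_j^2.$$
Take $h$ to be a sufficiently small constant times $k^{-1/2}$. This gives (c) with $\nu=2k$. Taking $c_0$ small in (11) then gives (b). ∎

## Appendix E: Proof of Lemma 5

If $\min\{m,k^{1/4}\}<6$, apply Lemma 4 to an octant, which belongs to $\mathcal V_3$. Otherwise, we construct polygons in which many sides move independently.

**The polygons.** Work in one cube face $[0,1]^2$. For a large constant $A\ge2$, set
$$N=\Big\lfloor\frac{\min\{m,k^{1/4}\}-4}2\Big\rfloor,\qquad\ell=\frac1{2N},\qquad L=\lceil A\ell\sqrt k\rceil,\qquad\delta=\frac\ell L.$$
Then $1/\delta$ is an even integer and
$$\frac1{2A\sqrt k}\le\delta\le\frac1{A\sqrt k}\le\frac{\ell^2}A. \tag{12}$$
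Until the last paragraph, implied constants do not depend on $A$.

Let $I_a=[a\ell,(a+1)\ell]$ for $0\le a<2N$. Let $f$ be the continuous function with $f(0)=0$ and slope $-a\ell$ on $I_a$, and let $\Lambda_a$ be the line extending that piece. For even $a$, define
$$e_a=(\delta-\Lambda_a+f)_+.$$
This function lies in $[0,\delta]$, equals $\delta$ on $I_a$, and vanishes at distance at least $\delta/\ell$ from $I_a$. By (12), at most one $e_a$ is nonzero at any point. Subtracting $e_a$ from $f$ amounts to lowering the line $\Lambda_a$ by $\delta$.

For $0\le q<L$, let $f_q(x)=f(x)-qx/L$. For $0\le r<2/\delta$, let
$$\omega_r=1_{[2r\delta,(2r+1)\delta)}-1_{[(2r+1)\delta,(2r+2)\delta)}.$$
There is one sign $X_{aqr}$ for each even $a$ and each $q,r$, making $\delta^{-2}$ signs in all. For $t\in[0,4)$, put
$$z_{aq}(t)=\tfrac12\Big(1-\sum_rX_{aqr}\omega_r(t)\Big)\in\{0,1\},$$
$$V(q,t)=\Big\{(x,y)\in[0,1]^2:\ y\le t+f_q(x)-\sum_{a\text{ even}}z_{aq}(t)e_a(x)\Big\}.$$
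The upper boundary is a minimum of $2N$ affine functions. Thus $V(q,t)$ is an intersection of at most $2N+4\le m$ hemispheres.

**The request law.** Write $w=y-f_q(x)$, which lies in $[0,5/2]$. The set of $t$ for which $(x,y)\in V(q,t)$ has length
$$4-y+f_q(x)-\frac12\sum_ae_a(x)+\frac12\sum_{a,r}X_{aqr}\int_w^{w+e_a(x)}\omega_r(t)\,dt.$$
Give the polygons Lebesgue measure in $t$, averaged over $q$, for a total mass of $4$. The part of their coverage that does not depend on $X$ is $4-y+\bar f(x)$, where
$$\bar f=\frac1L\sum_qf_q-\frac12\sum_ae_a.$$
This function takes values in $[-2,0]$. It is nonincreasing, being an average of the nonincreasing functions $f_q$ and $f_q-\sum_ae_a$.

Add the rectangles $\{y\ge t\}$ for $t\in[0,1]$ and $\{-\bar f(x)\ge t\}$ for $t\in[0,2]$, again with Lebesgue measure. Their coverage is $y-\bar f(x)$. Add each of the other five faces with mass $4$. Dividing by the total mass $27$ gives a law on $\mathcal V_m$ with $p_0=4/27$ and
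$$\psi_{aqr}(x,y)=\frac1{54L}\int_w^{w+e_a(x)}\omega_r(t)\,dt.$$
Define $u_{aqr}$ by replacing $e_a$ with $\delta1_{I_a}$:
$$u_{aqr}(x,y)=\frac\delta{54L}\,1_{I_a}(x)\,\chi(w/\delta-2r),\qquad\chi(z)=\int_z^{z+1}\big(1_{[0,1)}-1_{[1,2)}\big).$$
Both functions vanish outside the face. The function $\chi$ is Lipschitz and nonzero, has integral zero, and is supported in $[-1,2]$.

**Condition (a).** Fix $q$ and $x\in I_a$ with $a$ even. As $y$ runs over $[0,1]$, the function $\sum_r\chi(w/\delta-2r)^2$ runs through whole periods. Hence $\int_0^1(\sum_ru_{aqr}^2)^{1/2}dy\gtrsim\delta/L$. Apply Minkowski's inequality over $q$ and integrate over the even intervals. This proves (a) with $s=c_2\delta/\sqrt L$, for an absolute constant $c_2>0$.

**Condition (b).** Each difference $\psi_{aqr}-u_{aqr}$ is $O(\delta/L)$. It is supported in two regions of width at most $\delta/\ell$ whose vertical sections have length at most $3\delta$. Therefore
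$$\sum\|\psi_{aqr}-u_{aqr}\|^2\lesssim\delta^{-2}\frac{\delta^2}{L^2}\frac{\delta^2}\ell\asymp s^2\frac\delta{\ell^2}\le\frac{s^2}A.$$

Now assume $d\le\delta/A$. Each $u_{aqr}$ is supported in a convex polygon of perimeter $O(\ell)$ and area $O(\ell\delta)$, on which it is $O(1/L)$-Lipschitz. On tiles inside this polygon, averaging changes it by $O(d/L)$. The tiles partly inside have total area $O(\ell d)$, and there the change is $O(\delta/L)$. It follows that
$$\sum\|Pu_{aqr}-u_{aqr}\|^2\lesssim\frac{\ell d}{L^2}\asymp s^2\frac d\delta\le\frac{s^2}A.$$
Since $P$ is a contraction, the left side of (b) is $O(s^2/A)$.

**Condition (c).** Different values of $a$ give disjoint supports, so fix $a$. Let $G_q(w)=\sum_rc_{qr}\chi(w/\delta-2r)$.

The Montgomery–Vaughan inequality [19] states that, for an interval $I$ and real frequencies $\lambda_q$ separated by at least $\lambda>0$,
$$\int_I\Big|\sum_qv_qe^{2\pi i\lambda_qx}\Big|^2dx\le(|I|+\lambda^{-1})\sum_q|v_q|^2.$$
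Apply Plancherel's theorem in $y$, and then this inequality with $\lambda_q=\xi q/L$. We obtain
$$\int_{I_a}\int_{\mathbb R}\Big|\sum_qG_q\big(y-f(x)+qx/L\big)\Big|^2dy\,dx\le\ell\sum_q\int\Big(1+\frac1{\delta|\xi|}\Big)|\widehat G_q(\xi)|^2d\xi.$$
Both $\chi$ and its antiderivative are bounded and supported in $[-1,2]$, so their translates have bounded overlap. Applying Plancherel's theorem to $G_q$ and to its antiderivative gives
$$\int\big(1+(\delta\xi)^{-2}\big)|\widehat G_q(\xi)|^2d\xi\lesssim\delta\sum_rc_{qr}^2.$$
Since $1+1/(\delta|\xi|)\le2(1+(\delta\xi)^{-2})$, these bounds and (12) yield
$$\Big\|\sum c_{aqr}u_{aqr}\Big\|^2\lesssim\frac{\delta^2}{L^2}\,\ell\delta\sum c_{aqr}^2\lesssim\frac{s^2}{A^2k}\sum c_{aqr}^2.$$

Fix $A$ large enough that (b) and (c) hold with $\nu=2k$, and take $c_0\le1/(2A^2)$. Finally, $s^2\asymp\delta^3/\ell\asymp Nk^{-3/2}\asymp D(k)$. ∎

## Appendix F: Proof of Theorem 1

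**Upper bound.** Each BS encodes the average of its FoV indicators using Lemma 2. If $k_b=\infty$, the exact average is used. The decoded functions $\hat p_b$ are independent and unbiased, so $\hat p=\sum_b\rho_b\hat p_b$ satisfies
$$\mathbb E\|\hat p-p\|^2\lesssim\sum_b\rho_b^2\big[\tau_b^{-1}+D(k_b)\big].$$
Let $\hat\phi$ maximize $\langle\phi,\hat p\rangle$ and let $\phi^*$ maximize $\langle\phi,p\rangle$. The loss is at most $\langle\phi^*-\hat\phi,p-\hat p\rangle\le\|p-\hat p\|$. This proves (6).

**Lower bound.** If $D(k_b)\ge1/\tau_b$, give BS $b$ the family of Lemma 4 or Lemma 5 with $k=k_b$. Then $s_b^2\gtrsim D(k_b)$, and Lemma 3 gives $\mathsf I(X_b;\Pi)\le2k_b=\nu_b$.

Otherwise, use Lemma 4 with $k=1$, taking $K$ to be an octant if $\mathcal V=\mathcal V_m$. Replace $H^X$ by $H^X/\sqrt{\tau_b}$. Conditions (a)–(c) are homogeneous, so the resulting family is $(s_b,2)$-hard with $s_b^2\gtrsim1/\tau_b$. Each member has $\chi^2$-divergence, and hence relative entropy, at most $1/\tau_b$ from the uniform law. By data processing, $\mathsf I(X_b;\Pi)\le1$.

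In both cases $s_b^2\gtrsim\tau_b^{-1}+D(k_b)$. Lemma 3 completes the proof. ∎

## Appendix G: Proofs of Theorem 2 and Proposition 1

**Communication.** For both kinds of counter,
$$\mathbb EN_a(T)=\sum_t\frac{w_a(V_{b,t})}{Tq_a}.$$
Thus $\mathcal D_{jr}$ generates at most $n_{jr}$ packets in expectation. Each is charged $O(\log T+j+r)$ bits. Since $J\le\log_4T$, inequality (4) bounds the total by $O(n_b\log T)$. This is at most $k_b$ when $c'$ is small.

**Upper bound on regret.** Let $W_a(t)=\sum_{s\le t}w_a(V_{b,s})$. The error in the decoded coefficient of a coarse $a$ is
$$Tq_a\Big(\frac12-\operatorname{frac}\Big(U_a+\frac{W_a(t)}{Tq_a}\Big)\Big).$$
For each fixed $t$, these errors are independent and uniform on centered intervals. Their joint law depends on neither $t$ nor the requests. Let $\xi$ be a random function with the law of the total weighted coarse error, drawn independently of all other variables. By (5), $\mathbb E\|\xi\|^2\lesssim T^2S^2$.

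Let $\tilde g_t$ be $g_t$ with its detail coefficients replaced by their rounded values from step 2, multiplied by $Tq_a$. The $\tilde g_t$ are independent and $\mathbb E\tilde g_t=g_t$. The rounding variance of one coefficient is at most $Tq_aw_a(V_{b,t})$, so (5) gives
$$\sum_t\mathbb E\|\tilde g_t\|^2\le T+O(T^2S^2).$$
For each $t$, the cache $\phi_t$ has the same law as
$$\phi_t'=\arg\max_{\phi\in\Phi}\Big\{\Big\langle\phi,\ \xi+\sum_{s<t}\tilde g_s\Big\rangle-\frac{\|\phi\|^2}{2\eta}\Big\}.$$
Since $\phi_t'$ is independent of $\tilde g_t$, we have $\mathbb E\langle\phi_t,g_t\rangle=\mathbb E\langle\phi_t',\tilde g_t\rangle$.

Put $\Psi(\phi)=\|\phi\|^2/(2\eta)-\langle\xi,\phi\rangle$. Induction on the horizon gives the be-the-leader inequality [14]:
$$\sum_t\langle\phi-\phi_{t+1}',\tilde g_t\rangle\le\Psi(\phi)-\Psi(\phi_1')\le\frac1{2\eta}+\|\xi\|\qquad(\phi\in\Phi).$$
Projection is nonexpansive, so $\|\phi_{t+1}'-\phi_t'\|\le\eta\|\tilde g_t\|$. Take $\phi$ to be the best fixed cache for the given sequence. The regret is then at most
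$$\frac1{2\eta}+\mathbb E\|\xi\|+\eta\sum_t\mathbb E\|\tilde g_t\|^2\lesssim\sqrt T+TS.$$
Finally, $D(n_b)\lesssim D(k_b/\log_2T)+1/T$, which gives the stated bound.

**Lower bound due to communication.** Give each BS with a finite budget the family of Lemma 4 or Lemma 5 with $k=k_b$. Give every other BS a uniformly rotated fixed FoV, so that $s_b=0$. Draw the signs once, and then draw all requests independently in advance.

Given the signs, $g_t$ has mean $p$ and is independent of $\phi_t$. The expected regret is therefore at least $T$ times the expected loss of the cache $\frac1T\sum_t\phi_t$. This cache is a function of $\Pi$. Lemma 3 gives
$$\mathcal R\gtrsim T\Big(\sum_b\rho_b^2D(k_b)\Big)^{1/2}.$$

**The $\sqrt T$ term and Proposition 1.** Take one function $\zeta_1$ from Appendix D with $k=1$, again using an octant for $\mathcal V_m$. The densities $1\pm\zeta_1(Ro)$ give popularity functions $p_0\pm\psi$, where $\psi$ is a fixed nonzero continuous function of zero mean. For small $c_0$, we have $\|P\psi\|_1\gtrsim1$.

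Draw $V_{b,t}$ from one of these two laws according to a uniform sign $X_{b,t}$. Suppose that each $X_{b,t}$ is independent of $\phi_t$. The algorithm's expected total hit is then at most $TCp_0$.

Let $Y=\sum_{b,t}\rho_bX_{b,t}$, and use the comparison cache of Appendix C with $Z=YP\psi$. Its expected total hit is
$$TCp_0+\tfrac\gamma2\|P\psi\|_1\,\mathbb E|Y|.$$
The worst-case regret is therefore at least a constant times $\mathbb E|Y|$.

If all BSs share one fresh sign in each slot, the independence requirement holds for every protocol, and $\mathbb E|Y|\ge\sqrt{T/2}$. Together with the preceding lower bound, this proves Theorem 2.

For Proposition 1, cut the time axis of BS $b$ after each of its scheduled slots. Give each of the resulting blocks, at most $M_b+1$ of them, its own independent sign. No information about a sign is released before its block ends, so the independence requirement holds. The squared block lengths of BS $b$ sum to at least $T^2/(M_b+1)$. Khintchine's inequality now gives
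$$\mathbb E|Y|\ge\frac T{\sqrt2}\Big(\sum_b\frac{\rho_b^2}{M_b+1}\Big)^{1/2}.$$
This proves the proposition. ∎
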